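\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lab}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}[1]{\mathbf{1}_{[#1]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Which learning rates can unlabeled data produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

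\begin{document}

\maketitle

\begin{abstract}
Unlabeled data can change the minimax rate of a classification problem. G\"opfert et al.\ (2019) constructed a problem whose rate in the number $\ell$ of labels moves from $1/\sqrt{\ell}$ to $1/\ell$ and no further. We ask for all the ways in which the minimax risk can depend on the labeled and unlabeled sample sizes. Among functions that lose at most a constant factor when the number of labels doubles, we give a complete answer. For classes of finite VC dimension, the only restrictions are monotonicity and the bound $O(1/\sqrt{\ell})$. Every function that obeys them is the rate of a problem with two hypotheses, in which any admissible marginal may be combined with any admissible labeling. Without label noise a further restriction appears: either enough unlabeled data makes the risk exponentially small, or the risk is at least $(1-o(1))/(2e\ell)$ for infinitely many $\ell$, however much unlabeled data is supplied. The constant is optimal. It follows that intermediate rate changes for VC classes require noise.
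\end{abstract}

\section{Introduction}

This paper determines which rate changes can separate supervised learning (SL) from semi-supervised learning (SSL). We use the criterion of \citet{gopfert}. Both kinds of learner face one fixed set of distributions, the SSL learner receives finitely many unlabeled points, and the two are compared through their minimax expected excess risks. The main result of that work, its Theorem~3, is a problem with SL rate $1/\sqrt{\ell}$ whose SSL rate is $1/\ell$ for every sufficiently large unlabeled sample. It leaves three questions.

The first concerns the \emph{range of possible rates}. The known example mixes two problems with familiar rates, so it does not tell us which other pairs of rates occur, or how the risk may pass from one to the other as unlabeled data accumulates. We treat the minimax risk as a function of both sample sizes and characterize it up to constant factors, under a regularity condition that all polynomial rates satisfy (\cref{thm:main}). For instance, two hypotheses suffice for a change from $\ell^{-\alpha}$ to exactly $\ell^{-\beta}$ whenever $1/2\le\alpha<\beta$, and the amount of unlabeled data needed for the change can be prescribed as well.

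The second concerns the \emph{link between marginal and labeling}. In the known example, the marginal dictates the labels on part of the domain. \citet[Section~3.2]{gopfert} ask whether unlabeled data can help when marginals and labelings are restricted separately, and they give negative answers in special cases. We show that it can. In fact, every rate in our characterization occurs under such a product assumption. For classes of infinite VC dimension, which they also propose for study, rate changes occur even in the realizable PAC model with a restricted family of marginals.

The third concerns the \emph{role of noise}. The known example has noisy labels, and we prove that this is unavoidable. In any realizable problem, an SSL rate of $o(1/\ell)$ can be turned into an exponential rate by adding unlabeled data (\cref{thm:gap}). For a realizable problem of finite VC dimension, unlabeled data therefore either does not help or gives exponential convergence.

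\Cref{sec:setting} fixes the setting and reviews earlier work. \Cref{sec:main} states the characterization, and \cref{sec:examples} illustrates it. \Cref{sec:realizable} treats noiseless problems, and \cref{sec:discussion} lists what remains open. The longer proofs are in the appendices.

\section{Rates in two sample sizes}\label{sec:setting}

\subsection{Notation}

A distribution $P$ on $\X\times\{0,1\}$ is written as a pair $(\mu,\eta)$, with marginal $\mu$ and labeling function $\eta(x)=P(Y=1\mid X=x)$. The risk of a classifier $f$ is $R_P(f)=P(f(X)\ne Y)$. Any classifier that minimizes it is called a \emph{Bayes classifier}. A \emph{problem} $(\Hc,\Pn)$ consists of a hypothesis class and a nonempty set of admissible distributions. It is \emph{realizable} if for each $P\in\Pn$ some $h\in\Hc$ has $R_P(h)=0$. It is a \emph{product problem} if $\Pn=\M\times\Lab$ for a set $\M$ of marginals and a set $\Lab$ of labeling functions.

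A sample $S$ of size $(\ell,u)$ consists of $\ell\in\N=\{1,2,\dots\}$ draws from $P$ and $u\ge0$ draws from $\mu$, all independent. An algorithm $A$ may be randomized and may return classifiers outside $\Hc$. Its prediction $A(S)(x)$ is jointly measurable in the sample, the random seed and $x$. When we invoke classical upper bounds for VC classes, we assume the customary measurability conditions under which they hold.

We write $F\lesssim G$ if $F\le CG$ for a constant $C$ that depends on neither sample size, and $F\asymp G$ if $F\lesssim G\lesssim F$.

\subsection{Minimax risks and profiles}

\begin{definition}[Minimax risk]
For finite $u$, let
\[
L(\ell,u,\Hc,\Pn)=\inf_A\sup_{P\in\Pn}\E\Big[\big(R_P(A(S))-\inf_{h\in\Hc}R_P(h)\big)_+\Big],
\]
where $S$ has size $(\ell,u)$. The value $u=\infty$ stands for knowledge of the marginal:
\[
L(\ell,\infty,\Hc,\Pn)=\sup_\mu L(\ell,0,\Hc,\Pn_\mu),
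\]
where $\mu$ ranges over the admissible marginals and $\Pn_\mu$ consists of the members of $\Pn$ with marginal $\mu$.
\end{definition}

We usually omit $\Hc$ and $\Pn$. As in \citet{gopfert}, \emph{unlabeled data helps} if $L(\ell,u(\ell))/L(\ell,0)\to0$ for some $u:\N\to\N$. The best risk available from finite unlabeled samples is
\[
L^*(\ell)=\inf_{u<\infty}L(\ell,u).
\]
It can be much larger than $L(\ell,\infty)$.

\begin{definition}[Profile]
Write $(\ell,u)\preceq(\ell',u')$ if $\ell\le\ell'$ and $\ell+u\le\ell'+u'$. A \emph{profile} is a function $F:\N\times\{0,1,\dots,\infty\}\to[0,\infty)$ that is non-increasing with respect to $\preceq$. It is \emph{regular} if there is $c\in(0,1)$ with $F(2\ell,u)\ge cF(\ell,u)$ for all $\ell,u$. A problem \emph{attains} $F$ if $L(\ell,u)\asymp F(\ell,u)$.
\end{definition}

Attaining a profile thus fixes the SL rate, the SSL rate for every unlabeled budget, and the rate with known marginal, all with the same constants. Iterating the regularity condition gives, with $\tau=\log_2(1/c)$,
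\begin{equation}\label{eq:regular}
F(k,u)\le c^{-1}(\ell/k)^{\tau}F(\ell,u)\qquad\text{for }k\le\ell .
\end{equation}

\subsection{Related work}

The closest work is that of \citet{gopfert}. Besides the rate change above, they show that finite unlabeled samples cannot make an unlearnable problem learnable, and they give a mixture construction that produces the slower of two given rates. Other analyses compute rates in particular models. \citet{singh} work under a cluster assumption. \citet{zhu} gives parametric conditions under which labeled and unlabeled points are equally useful for the rate. \citet{tifrea} find that the minimax rate for mixtures of two Gaussians is governed by a weighted sum of the sample sizes. We know of no earlier description of the set of all possible rates.

Product problems of the form $\M\times\Hc$ have mostly been studied with known marginal \citep{benedek,bendavid}. Such knowledge can give unbounded savings when the VC dimension is unbounded \citep{dudley,darnstadt,golovnev}. For VC dimension $d$, \citet{darnstadt} bound the saving in sample complexity by a factor $O(d\log(1/\varepsilon))$. These separations hide information about the target in a marginal that is hard to identify, and so do ours. To control the exact sample size at which the information is released, we use the polynomial secret sharing of \citet{shamir}. Secret sharing has served for other separations in learning theory, for example in \citet{bairaktari}.

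A gap between linear and exponential rates is familiar from supervised learning \citep{schuurmans}, universal learning \citep{bousquet} and marginal-nonuniform learning \citep{hanneke,devale}. In the latter two models, the constants may depend on the distribution or on its marginal. \Cref{thm:gap} concerns the minimax risk over an arbitrary set of distributions, whose marginals need not be estimable. Its proof treats the empirical distribution of a large pool, test point included, as a known marginal. This device is used by \citet{dughmi1,dughmi2} to compete with error rates that can be certified from unlabeled data. We also use the median method of \citet{nemirovski}.

\section{Which rate changes are possible?}\label{sec:main}

\subsection{Known restrictions}

The minimax risk of every problem is a profile. Indeed, a learner can discard examples and erase labels, as noted by \citet{gopfert}, and a learner that knows the marginal can generate its own unlabeled sample. If $\Hc$ has finite VC dimension $d$, then for a universal constant $C$,
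\begin{equation}\label{eq:vc}
L(\ell,0)\le C\sqrt{d/\ell},\qquad\text{and}\qquad L(\ell,0)\le Cd/\ell\ \text{ if the problem is realizable}.
\end{equation}
See \citet[Chapters~3 and~4]{devroye} and \citet{haussler}, respectively.

In the other direction we have the standard two-point bound. Suppose that two $\{0,1\}$-valued labelings $h,h'$ differ on a set of $\mu$-measure $\gamma$. Any algorithm with $k$ labeled examples and any amount of unlabeled data satisfies
\begin{equation}\label{eq:twopoint}
\E R_{(\mu,h)}(A(S))+\E R_{(\mu,h')}(A(S))\ge\gamma(1-\gamma)^k .
\end{equation}
The right side is the probability that the test point lies in this set while no labeled example does. On that event the algorithm has the same input in both cases, and it errs in one of them.

\begin{example}\label{ex:twopoint}
Let $\X=\{x_0,x_1\}$, let $\Hc$ contain the two classifiers with $h(x_0)=0$, and let $\Pn=\M\times\Hc$ with $\M$ the set of all marginals. Then for every $u\le\infty$,
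\[
L(\ell,u)=\max_{0\le\gamma\le1}\frac{\gamma(1-\gamma)^\ell}{2}=\frac{1+o(1)}{2e\ell}.
\]
\end{example}

The lower bound is \eqref{eq:twopoint}. It is matched by the learner that labels $x_1$ with a fair coin unless it has seen the label of $x_1$.

\subsection{All regular rates}

With noise, regular rates are subject to no restrictions beyond those just listed. Without noise, and as long as labels are needed at all, there is exactly one more.

\begin{theorem}\label{thm:main}
Let $F$ be a regular profile.
\begin{enumerate}
\item[(i)] $F$ is attained by a problem of finite VC dimension if and only if $F(\ell,0)\lesssim1/\sqrt{\ell}$. In that case two hypotheses suffice.
\item[(ii)] $F$ is always attained by some problem.
\end{enumerate}
Suppose in addition that $F(1,\infty)>0$.
\begin{enumerate}
\item[(iii)] $F$ is attained by a realizable problem if and only if $F(\ell,\infty)\gtrsim1/\ell$.
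\item[(iv)] $F$ is attained by a realizable problem of finite VC dimension if and only if $F(\ell,u)\asymp1/\ell$.
\end{enumerate}
In all four cases the attaining problem can be chosen to be a product problem in which $\Hc$ contains a Bayes classifier for every admissible distribution. In (iii) and (iv) one can take $\Pn=\M\times\Hc$.
\end{theorem}

\begin{proof}
Necessity in (i) is \eqref{eq:vc}. Necessity in (iii) is proved in \cref{app:necessity}. Together with \eqref{eq:vc} it gives necessity in (iv), and \cref{ex:twopoint} gives sufficiency in (iv).

Sufficiency in (i)--(iii) is proved in \cref{app:construction}, along the following lines. For each sample size $(k,v)$ we build a block of the domain on which ignorance of a secret costs about $F(k,v)$. There are two ways to learn the secret. The labels give it away after a constant multiple of $k$ examples. The marginal, which lives on the graph of a polynomial, gives it away as soon as the sample has more than $k+v$ points. A sample of size $(k,v)$ is too small for both, which yields the lower bound. The blocks that are still hard at size $(\ell,u)$ are essentially those with $(\ell,u)\preceq(k,v)$, and by monotonicity they cost at most $F(\ell,u)$. Finally, each labeling is made trivial off its own graph. Distinct graphs meet in finitely many points, so pairing a labeling with the wrong marginal creates no hard distributions.
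\end{proof}

\subsection{What if the profile is not regular?}

Regularity excludes sudden drops in $\ell$ and rates such as $e^{-\sqrt{\ell}}$. These can be produced too, if we allow a constant factor in the number of labels and an exponentially small term.

\begin{theorem}\label{thm:irregular}
For every profile $F$ with $F(\ell,0)\le1/\sqrt{\ell}$ there is a product problem with two hypotheses such that, for all $\ell$ and $u$,
\[
\tfrac1{32}F(\ell,u)\le L(\ell,u)\le\max\big\{F(\lceil\ell/32\rceil,u),\ e^{-\ell/32}F(1,u)\big\}.
\]
\end{theorem}

\begin{proof}
The construction is the one used for \cref{thm:main}(i). See \cref{app:construction}.
\end{proof}

\section{Prescribing the rates -- three examples}\label{sec:examples}

Let $f,g:\N\to(0,\infty)$ be non-increasing, with $g\lesssim f$, $f(\ell)\to0$, $f(2\ell)\gtrsim f(\ell)$ and $g(2\ell)\gtrsim g(\ell)$. Put $f(\infty)=0$.

\begin{example}[Any pair of rates]\label{ex:pairs}
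The profile $F(\ell,u)=g(\ell)+f(\ell+u)$ is regular. A problem that attains it has SL rate $f$, and it has SSL rate $g$ whenever $f(\ell+u(\ell))\lesssim g(\ell)$. Neither more unlabeled data nor the marginal itself improves on $g$.
\end{example}

Take $f(\ell)=\ell^{-\alpha}$ and $g(\ell)=\ell^{-\beta}$ with $0<\alpha<\beta$. The faster rate is reached with order $\ell^{\beta/\alpha}$ unlabeled points. No problem with these rates needs fewer, since $L(\ell,u)\ge L(\ell+u,0)$. If $\alpha\ge1/2$, two hypotheses suffice. If $\beta\le1$, the problem can instead be taken of the form $\M\times\Hc$. The case $\alpha=1/2$, $\beta=1$ recovers Theorem~3 of \citet{gopfert}, now with no relation between marginal and labeling.

They also show that a change from a polynomial SL rate needs superlinearly many unlabeled points. The next example shows that the two rates imply no upper bound on this number.

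\begin{example}[Arbitrarily late help]
Let $U:\N\to\N$ be non-decreasing, let $\phi(n)=\min\{k\in\N:k+U(k)\ge n\}$ with $\phi(\infty)=\infty$, and set
\[
F(\ell,u)=g(\ell)+f\big(\max\{\ell,\phi(\ell+u)\}\big).
\]
The rate is $f$ for every budget $u(\ell)\le U(\ell)$, and it is $g$ for every sufficiently large finite budget.
\end{example}

Here regularity follows from $\phi(n+\ell)\le\phi(n)+\ell$, which shows that doubling $\ell$ at most doubles the argument of $f$. In both examples, one of the two resources is the bottleneck at any given sample size. This need not be so.

\begin{example}[Both resources matter at every scale]
The profile $F(\ell,u)=\ell^{-1/4}(\ell+u)^{-1/4}$ is regular, so it is attained by a product problem with two hypotheses. For $u\ge\ell$, the rate of this problem depends on the sample sizes only through the product $\ell u$.
\end{example}

\section{A gap in the absence of noise}\label{sec:realizable}

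With noisy labels, the SSL rate can level off at $\ell^{-2}$. In a realizable problem it cannot. The intuition is that a classifier with error $o(1/\ell)$ can correctly label many more points than it was trained on, and these can be used to train a better one. The following theorem needs neither regularity nor any assumption on the VC dimension.

\begin{theorem}\label{thm:gap}
For every realizable problem, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\limsup_{\ell\to\infty}\ell L^*(\ell)\ge1/(2e)$.
\item[(b)] There are $c>0$ and $u:\N\to\N$ with $L(\ell,u(\ell))\lesssim e^{-c\ell}$.
\end{enumerate}
The statement fails if $1/(2e)$ is replaced by any larger constant.
\end{theorem}

\begin{proof}
The alternatives exclude each other, and \cref{ex:twopoint} shows that the constant cannot be raised. In \cref{app:gap} we prove that (b) holds when (a) fails. The learner keeps those labelings of a large unlabeled pool on which the assumed algorithms perform as well as promised. By \eqref{eq:twopoint}, two such labelings are either almost equal or a fixed distance apart. The labels are then needed only to choose among well-separated candidates.
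\end{proof}

\begin{corollary}
If unlabeled data helps in a realizable problem of finite VC dimension, then some finite unlabeled budget gives an exponential rate.
\end{corollary}

\begin{proof}
By \eqref{eq:vc}, $\ell L^*(\ell)\to0$, so (a) fails.
\end{proof}

\subsection{What is left for VC classes in the PAC model?}

Suppose now that $\Hc$ has finite VC dimension and that $\Pn=\M\times\Hc$. \Cref{thm:main}(iv) rules out changes between regular rates. Looking at the smallest distance between hypotheses, as \citet{darnstadt} do, rules out more.

\begin{proposition}
If $\Hc$ has finite VC dimension $d\ge1$ and unlabeled data helps for $\Pn=\M\times\Hc$, then already $L(\ell,0)\lesssim e^{-c\ell}$ for some $c>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:vc}, $\ell L(\ell,\infty)\to0$. Applying \eqref{eq:twopoint} with $k=\lfloor1/\gamma\rfloor$ shows that all nonzero values $\gamma=\mu(h\ne h')$ with $\mu\in\M$ and $h,h'\in\Hc$ exceed some $\gamma_0>0$. For large $\ell$, the probability that some hypothesis consistent with the sample has risk above $\gamma_0$ is at most $2(2e\ell/d)^d2^{-\gamma_0\ell/2}$ \citep{blumer}. Outside this event, every consistent hypothesis has risk zero.
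\end{proof}

The remaining case does occur. Thus the question about product assumptions has a positive answer even for realizable VC classes.

\begin{example}[Lines]
Let $\X=[0,1]\times\R$, and let $\Hc$ consist of the indicators of the graphs of affine functions $p$. This class has VC dimension $2$. Fix a distribution with a positive density $\lambda$ on $\X$. Let $\mu_p$ be its equal mixture with the law of $(T,p(T))$, where $T$ is uniform on $[0,1]$. For $\Pn=\{\mu_p\}_p\times\Hc$ we have $L(\ell,2\ell)\lesssim2^{-\ell}$ and $L(\ell,0)\gtrsim\ell\,2^{-\ell}$.
\end{example}

For the upper bound, return the line through three collinear sample points if such points exist and some label is $1$. Otherwise return the zero classifier. Under $\mu_p$, three collinear points almost surely lie on $p$, and every target other than $p$ is almost surely zero. So the risk is at most $2^{-\ell}+(u+1)2^{-u}$.

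For the lower bound, give $p$ independent standard Gaussian coefficients, and use marginal $\mu_p$ and target $p$. With probability $\ell2^{-\ell}$ exactly one example is positive. The negative examples are independent of $p$. Given the positive one, a new point from the line has an almost everywhere positive density $q$ on $\X$. The conditional risk is therefore at least $\frac12\E\int\min(q,\lambda)$, which is positive and does not depend on $\ell$.

\section{Discussion}\label{sec:discussion}

Among regular rates, the minimax criterion permits every behavior that monotonicity and the VC bound allow, and product assumptions remove none of them. Realizability, in contrast, imposes a real constraint. General limits on the value of unlabeled data must therefore come from assumptions on the noise or on the marginals themselves.

Our constructions are designed to delimit what is possible, and they use uncountably many mutually singular marginals. We do not know which profiles remain when the marginals have bounded densities. For profiles that are not regular, \cref{thm:irregular} leaves a constant factor in the number of labels. Finally, parts (iii) and (iv) of \cref{thm:main} assume $F(1,\infty)>0$. \Cref{thm:gap} constrains the remaining realizable profiles, but we have not characterized them.

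\appendix

\section{Bounds for two base problems}\label{app:base}

A \emph{base problem} consists of a distribution $\nu$ on a finite set $\Z$ and a finite family of labeling functions $(\eta_w)_{w\in W}$, with chosen Bayes classifiers $f_w$. Under $(\nu,\eta_w)$, the excess risk of a classifier $f$ over the Bayes risk is
\begin{equation}\label{eq:excess}
\E_{Z\sim\nu}\big[\,|2\eta_w(Z)-1|\,\oo{f(Z)\ne f_w(Z)}\big].
\end{equation}
Let $B(\ell)$ be the least expected excess risk of a randomized algorithm with $\ell$ labeled examples, when $w$ is uniform on $W$. Let $\hat w$ be the first element of $W$, in a fixed order, under which the labeled sample has positive probability. If there is none, $\hat w$ is arbitrary. Let $\Delta(\ell)$ be the maximum over $w$ of the expected excess risk of $f_{\hat w}$. All inner products below are over $\FF$.

\paragraph{The noisy problem.} Its parameters are $k\in\N$ and $0\le\varepsilon\le1/\sqrt{k}$. Put $\alpha=\varepsilon/8$, $W=\FF^{k+3}$ and $\Z=\{*\}\cup(\FF^{k+3}\times\FF)$. The distribution $\nu$ gives mass $1/2$ to $*$ and is uniform elsewhere. Reading the first coordinate $w_1$ as an element of $\{0,1\}$, set
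\[
\eta_w(*)=\tfrac12+(2w_1-1)\alpha,\qquad \eta_w(a,b)=\tfrac12\oo{\ip aw=b},\qquad f_w(z)=w_1\oo{z=*}.
\]

\paragraph{The noiseless problem.} Its parameters are $k\in\N$ and $1/k\le\varepsilon\le1$. Put $D=\lceil2\varepsilon k\rceil\le3\varepsilon k$ and $W=\Z=\FF^D$. A draw from $\nu$ is uniform with probability $\varepsilon$ and is the zero vector otherwise. Set $\eta_w(a)=f_w(a)=\ip aw$.

\subsection{Lower bounds}

\begin{lemma}\label{lem:baselower}
Both base problems satisfy $B(k)\ge\varepsilon/32$.
\end{lemma}

\begin{proof}
We use the following fact. If $w$ is uniform and a vector $a$ lies outside the span of $a_1,\dots,a_k$, then $\ip aw$ is uniform and independent of $(\ip{a_i}w)_{i\le k}$.

In the noisy problem, the excess risk of $f$ is at least $\alpha\oo{f(*)\ne w_1}$. A sample of size $k$ can be simulated, without further access to $w$, from two objects:
\begin{enumerate}
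\item $k$ independent Bernoulli variables with mean $\eta_w(*)$;
\item $k$ pairs $(a_i,\ip{a_i}w)$ with independent uniform $a_i$.
\end{enumerate}
Given $w_1$, these objects are independent. We compare their laws under $w_1=0$ and $w_1=1$. For the first, the Kullback--Leibler divergence is $2k\alpha\log\frac{1+2\alpha}{1-2\alpha}\le16k\alpha^2\le1/4$, so Pinsker's inequality bounds the total variation distance by $1/\sqrt8$. For the second, the fact above bounds the distance by the probability that $(1,0,\dots,0)$ lies in the span of the $a_i$. Each nonempty sum of the $a_i$ is uniform, so this probability is at most $2^k/2^{k+3}=1/8$. The two distances add up to less than $1/2$. Every guess of $w_1$ is thus wrong with probability at least $1/4$, and $B(k)\ge\alpha/4=\varepsilon/32$.

In the noiseless problem, Markov's inequality shows that with probability at least $1/2$ fewer than $D$ examples are nonzero. Their span is then a proper subspace, and the test point lies outside it with probability at least $\varepsilon/2$. In that case its label is uniform given the sample. Hence $B(k)\ge\varepsilon/8$.
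\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:baseupper}
Both base problems satisfy $\Delta(\ell)\le\varepsilon\min\{1,e^{1-\ell/(16k)}\}$. The noisy problem also satisfies $\Delta(\ell)\le\varepsilon e^{k-\ell/16}$.
\end{lemma}

\begin{proof}
Fix the true parameter $w$ and some $w'\ne w$.

In the noisy problem, an example $(a,b)$ with label $1$ and $\ip aw=b\ne\ip a{w'}$ rules out $w'$. Each draw is of this kind with probability $1/16$. Every $f_{w'}$ has excess risk at most $\alpha$, so
\[
\Delta(\ell)\le\tfrac\varepsilon8\min\{1,2^{k+3}(15/16)^\ell\}\le\varepsilon\min\{1,e^{k-\ell/16}\}.
\]
In the noiseless problem, $f_{w'}$ has risk $\varepsilon/2$, and each draw rules it out with that probability. So
\[
\Delta(\ell)\le\tfrac\varepsilon2\min\{1,2^D(1-\varepsilon/2)^\ell\}\le\varepsilon\min\{1,e^{\varepsilon k(3-\ell/(2k))}\}.
\]
This proves the common bound for $\ell\le16k$. For $\ell>16k$, both exponents are at most $1-\ell/(16k)$, because $k\ge1$ in the first case and $\varepsilon k\ge1$ in the second.
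\end{proof}

\section{Attaining a profile}\label{app:construction}

Let $F$ be a profile. To each $j=(k,v)\in\N\times\{0,1,\dots,\infty\}$ we attach a base problem with parameters $k$ and $\varepsilon=F(k,v)$, whose associated quantities we denote by $\Z_j$, $B_j$ and $\Delta_j$. We also fix a \emph{neutral value} $\eta_\circ$. There are three versions.
\begin{enumerate}
\item[(A)] If $F(\ell,u)\le1/\sqrt\ell$ everywhere, use noisy base problems and $\eta_\circ=1/2$.
\item[(B)] If $F\le1$, use the noisy problem when $F(k,v)\le1/\sqrt k$ and the noiseless one otherwise, and let $\eta_\circ=1/2$.
\item[(C)] If $1/\ell\le F(\ell,u)\le1$ everywhere, use noiseless base problems and $\eta_\circ=0$.
\end{enumerate}

The domain $\X$ is the disjoint union of countably many blocks $\X_j$. If $v=\infty$, the block is the base problem itself: $\X_j=\Z_j$, with the single marginal $\nu$ and the labelings $\eta_w$.

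If $v<\infty$, put $m=k+v$ and $\X_j=[0,1]\times\R\times\Z_j$. Number the elements of $W$ by distinct positive integers $\iota(w)$. For every real polynomial
\[
p(t)=\iota(w)\,t^{m+1}+q(t),\qquad w\in W,\quad\deg q\le m,
\]
the block has a marginal $\mu_p$ and a labeling $\eta_p$. The marginal is the law of $(T,p(T),Z)$, where $T$ is uniform on $[0,1]$ and $Z\sim\nu$ is independent of $T$. The labeling is
\[
\eta_p(t,s,z)=\begin{cases}\eta_w(z)&\text{if }s=p(t),\\ \eta_\circ&\text{otherwise.}\end{cases}
\]

Extend every labeling by $\eta_\circ$ outside its block. Let $\M$ and $\Lab$ collect the marginals and labelings of all blocks, and set $\Pn=\M\times\Lab$. Call a pair in $\Pn$ \emph{matched} if it has the form $(\mu_p,\eta_p)$ or $(\nu,\eta_w)$ within one block. Distinct polynomials agree at finitely many points, so
\begin{equation}\label{eq:unmatched}
\eta=\eta_\circ\quad\mu\text{-almost everywhere, for every unmatched pair }(\mu,\eta).
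\end{equation}

In version (A), $\Hc$ consists of the zero classifier and the indicator of the points whose $\Z_j$-coordinate is $*$. In version (B), it consists of all measurable classifiers. In version (C), $\Hc=\Lab$. In each case $\Hc$ contains a Bayes classifier for every member of $\Pn$. Excess risk is therefore measured against the Bayes risk and is nonnegative.

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
In all three versions, $L(k,v)\ge F(k,v)/32$ for all $k$ and $v$.
\end{lemma}

\begin{proof}
Let $j=(k,v)$. By \cref{lem:baselower}, it suffices to show that $L(k,v)\ge B_j(k)$. For $v=\infty$ this holds because all matched pairs of block $j$ have the same marginal.

Let $v<\infty$ and fix an algorithm $A$. Draw $w$ uniformly, give $q$ independent $N(0,\sigma^2)$ coefficients, and use the matched pair $(\mu_p,\eta_p)$. Write $X_i=(T_i,p(T_i),Z_i)$ for $0\le i\le m$. Here $X_0$ is the test point, $X_1,\dots,X_k$ carry labels $Y_i$, and the remaining points are unlabeled. The worst-case expected excess risk of $A$ is at least
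\begin{equation}\label{eq:average}
\E\big[\,|2\eta_w(Z_0)-1|\,\oo{A(S)(X_0)\ne f_w(Z_0)}\big].
\end{equation}

Condition on $w$, on the seed of $A$, and on all $T_i$, $Z_i$ and $Y_i$. These variables are jointly independent of $q$. The $m+1$ values $T_i$ are almost surely distinct, so there is a polynomial $q_0$ of degree at most $m$ with $q_0(T_i)=\iota(w)T_i^{m+1}$ for all $i$. Then $p(T_i)=(q+q_0)(T_i)$. The laws of $q+q_0$ and $q$ are at total variation distance at most $\min\{1,\|q_0\|/(2\sigma)\}$, where $\|q_0\|$ is the Euclidean norm of the coefficient vector. By dominated convergence, replacing every $p(T_i)$ by $q(T_i)$ changes \eqref{eq:average} by $o(1)$ as $\sigma\to\infty$.

After the replacement, the prediction is that of a randomized algorithm for the base problem. This algorithm receives $(Z_i,Y_i)_{1\le i\le k}$, generates $q$, $T_0,\dots,T_m$ and $Z_{k+1},\dots,Z_m$ by itself, forms the modified sample $S$, and returns $z\mapsto A(S)(T_0,q(T_0),z)$. By \eqref{eq:excess}, the modified expectation is at least $B_j(k)$. Now let $\sigma\to\infty$.
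\end{proof}

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
In versions (A) and (B),
\[
L(\ell,u)\le\sup\{\Delta_{(k,v)}(\ell):k+v\ge\ell+u\}.
\]
In version (C), the same bound holds with $1/\ell$ added to the right side.
\end{lemma}

\begin{proof}
The first example reveals the block $j=(k,v)$ that supports the marginal. The learner predicts as follows on that block, and it predicts $0$ wherever the rule is undefined.

Suppose first that $\ell+u>k+v$. Then $v$ is finite, and the marginal is some $\mu_p$ with $\deg p=m+1$. If $u=\infty$, the learner knows $\mu_p$ and hence $p$. If $u$ is finite, the sample has at least $m+1$ points. To classify $(t,s,z)$, the learner interpolates a polynomial of degree at most $m+1$ through $(t,s)$ and the first two coordinates of $m+1$ sample points. For almost every sample and test point, the result is $p$. In both cases the learner reads $w$ off the leading coefficient and predicts $f_w(z)$. For a matched pair, the excess risk is zero.

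If instead $\ell+u\le k+v$, the learner computes $\hat w$ from the labels and the $\Z_j$-coordinates, and predicts $f_{\hat w}(z)$. For a matched pair, the expected excess risk is at most $\Delta_j(\ell)$.

It remains to consider unmatched pairs. In versions (A) and (B), every classifier has excess risk zero by \eqref{eq:unmatched}. In version (C), we modify the learner so that it returns the zero classifier whenever all labels are $0$. Its risk is then zero for unmatched pairs. For a matched pair with $P(Y=1)=\gamma$, the modification adds at most $\gamma(1-\gamma)^\ell\le1/\ell$.
\end{proof}

\begin{proof}[Proof of \cref{thm:irregular}]
Use version (A). The lower bound is \cref{lem:lower}. For the upper bound, let $k+v\ge\ell+u$ and apply \cref{lem:baseupper}. If $k>\ell/32$, then $(\lceil\ell/32\rceil,u)\preceq(k,v)$, so $\Delta_{(k,v)}(\ell)\le F(k,v)\le F(\lceil\ell/32\rceil,u)$. If $k\le\ell/32$, then $\Delta_{(k,v)}(\ell)\le e^{-\ell/32}F(k,v)\le e^{-\ell/32}F(1,u)$. \Cref{lem:upper} completes the proof.
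\end{proof}

\begin{proof}[Proof of sufficiency in \cref{thm:main}(i)--(iii)]
In the three cases, replace $F$ by
\[
\min\{F,1/\sqrt\ell\},\qquad\min\{F,1\},\qquad\min\{1,\max\{F,1/\ell\}\},
\]
respectively. Every profile is bounded by $F(1,0)$, so under the stated conditions each of these is a regular profile with the same rate as $F$. Use version (A), (B) or (C), respectively. \Cref{lem:lower} gives $L\gtrsim F$.

For the converse, let $k+v\ge\ell+u$. If $k\ge\ell$, then $\Delta_{(k,v)}(\ell)\le F(k,v)\le F(\ell,u)$. If $k<\ell$, then $v\ge u$, and \cref{lem:baseupper} together with \eqref{eq:regular} gives
\[
\Delta_{(k,v)}(\ell)\le F(k,u)\,e^{1-\ell/(16k)}\le c^{-1}\Big(\sup_{s\ge1}s^\tau e^{1-s/16}\Big)F(\ell,u).
\]
The supremum is finite. In version (C), the additional term $1/\ell$ is at most $F(\ell,u)$. Hence $L\lesssim F$ by \cref{lem:upper}.
\end{proof}

\section{Bounds for realizable problems}\label{app:gap}

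For $0<\theta<1/(2e)$, fix an integer $\kappa(\theta)\ge2$ such that
\begin{equation}\label{eq:kappa}
(1-\gamma)^{1+1/\gamma}>2\theta\qquad\text{for all }0<\gamma\le1/\kappa(\theta).
\end{equation}
This is possible because the left side tends to $1/e$ as $\gamma\to0$.

\begin{lemma}\label{lem:boost}
Consider a realizable problem, and let $k_0\ge\kappa(\theta)$ and $K\ge4k_0$ be integers. If $L^*(k)<\theta/k$ for all $k_0\le k\le K$, then for every integer $r\ge2$,
\[
L^*(8rk_0)\le\frac1K+\frac{2^{1-r}}{k_0}.
\]
\end{lemma}

\begin{proof}
In a realizable problem, excess risk equals risk. So there is $\delta>0$ with the following property: for each $k_0\le k\le K$ there are $v_k<\infty$ and an algorithm $A_k$ whose expected risk on samples of size $(k,v_k)$ is at most $\theta/k-\delta$ for every $P\in\Pn$.

Put $\ell=8rk_0$ and let $N$ be large. We first study an idealized experiment. A pool $(x_i,y_i)_{i\le N}$ is drawn from $P^N$. Independently, indices $J_0,\dots,J_\ell$ are drawn uniformly from $\{1,\dots,N\}$ with replacement. The learner sees all $x_i$, the indices $J_1,\dots,J_\ell$ and their labels. It outputs $\hat g\in\{0,1\}^N$ and is tested at $J_0$. Its error probability is $\E\,d(\hat g,y)$, where $d$ is the Hamming distance divided by $N$.

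\emph{Step 1: candidate labelings.} For $g\in\{0,1\}^N$, let $e_k(g)$ be the error probability of $A_k$ when its labeled points, unlabeled points and test point are given by independent uniform indices into the pool, with labels taken from $g$. The learner can form the set
\[
G=\{g\in\{0,1\}^N:e_k(g)\le\theta/k\text{ for all }k_0\le k\le K\}
\]
without seeing any labels.

We claim that $\Pr(y\notin G)\to0$ as $N\to\infty$, uniformly in $P$. With $n=k+v_k+1$, the quantity $e_k(y)$ is an average of $[0,1]$-valued terms over all $n$-tuples of indices. A term with distinct indices has expectation at most $\theta/k-\delta$, and terms with disjoint sets of indices are independent. Hence $e_k(y)$ has mean at most $\theta/k-\delta+n^2/N$ and variance at most $n^2/N$. Chebyshev's inequality and a union bound over $k$ prove the claim.

\emph{Step 2: no two members of $G$ are at a distance in $[1/K,1/k_0]$.} Suppose that $g,g'\in G$ are at such a distance $\gamma$, and let $k=\lfloor1/\gamma\rfloor\in[k_0,K]$. The argument for \eqref{eq:twopoint}, applied to indices, gives $e_k(g)+e_k(g')\ge\gamma(1-\gamma)^k$. Since $1-\gamma\le k\gamma\le1$, we obtain
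\[
2\theta\ge k\gamma(1-\gamma)^k\ge(1-\gamma)^{1+1/\gamma},
\]
which contradicts \eqref{eq:kappa}.

\emph{Step 3: choosing a candidate.} Form $2r-1$ disjoint groups of $4k_0$ labeled examples. Run $A_{4k_0}$ on each group, with a fresh seed and fresh uniform draws from the pool as unlabeled data. Evaluating the outputs on the pool gives $g^1,\dots,g^{2r-1}\in\{0,1\}^N$. Let $\rho(g)$ be the $r$-th smallest of the distances $d(g^i,g)$. The learner outputs a minimizer $\hat g$ of $\rho$ over $G$, or an arbitrary vector if $G$ is empty.

Condition on a pool with $y\in G$. The distances $d(g^i,y)$ are independent with mean $e_{4k_0}(y)\le1/(16k_0)$. If $\rho(y)>t$, then at least $r$ of them exceed $t$. By Markov's inequality,
\[
\Pr(\rho(y)>t)\le\binom{2r-1}{r}(16k_0t)^{-r}\le(4k_0t)^{-r}.
\]
Any two sets of $r$ groups intersect, so $d(\hat g,y)\le\rho(\hat g)+\rho(y)\le2\rho(y)$. Put $t_0=1/(2k_0)$. If $\rho(y)\le t_0$, then Step~2 gives $d(\hat g,y)<1/K$. Therefore, still conditionally on the pool,
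\[
\E\,d(\hat g,y)\le\frac1K+2t_0\Pr(\rho(y)>t_0)+2\int_{t_0}^\infty\Pr(\rho(y)>t)\,dt
\le\frac1K+\frac{2^{-r}}{k_0}\Big(1+\frac1{r-1}\Big).
\]
The last expression is at most $1/K+2^{1-r}/k_0$.

\emph{Step 4: the actual learner.} Given a sample of size $(\ell,N-\ell-1)$ and a test point, arrange these $N$ points in a uniformly random order. Let $J_0$ be the position of the test point and $J_1,\dots,J_\ell$ the positions of the labeled points. Run the procedure above and predict $\hat g_{J_0}$. As the points are i.i.d., this is the idealized experiment conditioned on $J_0,\dots,J_\ell$ being distinct. The conditioning changes probabilities by at most $(\ell+1)^2/N$. Thus
\[
L^*(\ell)\le\frac1K+\frac{2^{1-r}}{k_0}+\sup_{P\in\Pn}\Pr(y\notin G)+\frac{(\ell+1)^2}{N},
\]
and the lemma follows as $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Suppose that (a) fails. Then there are $0<\theta<1/(2e)$ and $k_0\ge\kappa(\theta)$ with $L^*(k)<\theta/k$ for all $k\ge k_0$. Letting $K\to\infty$ in \cref{lem:boost} gives $L^*(8rk_0)\le2^{1-r}/k_0$ for all $r\ge2$. Since $L^*$ is non-increasing, $L^*(\ell)\le Ce^{-c\ell}$ for some $C,c>0$. By the definition of $L^*$, for each $\ell$ there is a finite $u(\ell)$ with $L(\ell,u(\ell))\le2Ce^{-c\ell}$. This is (b). \qed

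\subsection{Necessity in Theorem~\ref{thm:main}(iii)}\label{app:necessity}

Let a realizable problem attain $F$, and write $L_\infty(\ell)=L(\ell,\infty)$. In each subproblem $(\Hc,\Pn_\mu)$ the learner can simulate unlabeled data, so the function $L^*$ of that subproblem equals $L(\ell,0,\Hc,\Pn_\mu)$. Applying \cref{lem:boost} to every subproblem and taking the supremum over $\mu$ shows that the lemma also holds with $L_\infty$ in place of $L^*$.

The function $L_\infty$ is non-increasing. By $F(1,\infty)>0$ and \eqref{eq:regular}, it is positive, and there is $b>0$ such that
\[
L_\infty(s\ell)\ge b\,s^{-\tau}L_\infty(\ell)\qquad\text{for all }s,\ell\in\N .
\]
Take $\theta=1/8$, $\kappa=\kappa(\theta)$ and $\theta_0=\min\{\kappa L_\infty(\kappa),\,b2^{-\tau}\theta\}>0$. Choose an integer $r\ge2$, and then an integer $M\ge4$, so large that
\begin{equation}\label{eq:choice}
\frac1M+2^{1-r}<b(8r)^{-\tau}\theta_0 .
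\end{equation}
We show that $\ell L_\infty(\ell)\ge\theta/M$ for all $\ell\ge\kappa$, which implies $F(\ell,\infty)\gtrsim1/\ell$.

Suppose that this fails for some $\ell\ge\kappa$. By monotonicity, $kL_\infty(k)<\theta$ for all $\ell\le k\le M\ell$. Let $k_0\in[\kappa,\ell]$ be the least integer such that $kL_\infty(k)<\theta$ for all $k_0\le k\le M\ell$. Then $k_0L_\infty(k_0)\ge\theta_0$. This is clear if $k_0=\kappa$. Otherwise $(k_0-1)L_\infty(k_0-1)\ge\theta$, and so
\[
k_0L_\infty(k_0)\ge(k_0-1)L_\infty(2(k_0-1))\ge b2^{-\tau}\theta .
\]
\Cref{lem:boost} with $K=Mk_0$ now gives
\[
b(8r)^{-\tau}\theta_0\le k_0L_\infty(8rk_0)\le\frac1M+2^{1-r},
\]
which contradicts \eqref{eq:choice}. \qed

\end{document}
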